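# MAXIMUM FLOW IN PLANAR NETWORKS IN POLYLOGARITHMIC TIME AND NEARLY LINEAR WORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic parallel algorithm is given which finds a maximum flow and a minimum cut in a directed planar network in log^{O(1)} n time, using n log^{O(1)} n operations. The source and the terminal may lie anywhere. The capacities are arbitrary nonnegative reals, and each arithmetic operation counts as one step. The same bounds are obtained for single-source shortest paths and for detecting a negative cycle in a directed planar graph with real lengths of either sign. As a by-product, the least cost-to-time ratio of a cycle in a directed planar graph with positive times is found in n log^{O(1)} n sequential time.

## 1. Introduction.

### 1.1. Basics.

Throughout, G is a connected graph with n edges, drawn in the plane. Every edge consists of two opposite *darts*, e and ē. A *planar network* consists of:

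(i) such a graph G;

(ii) two distinct vertices s and t;

(iii) a real capacity c(e) ≥ 0 for every dart. A directed edge is an edge one of whose darts has capacity 0.

A *flow of value λ* is a real function f on the darts such that:

(a) f(ē) = −f(e) and f(e) ≤ c(e) for every dart e;

(b) the sum of f over the darts leaving v is λ for v = s, −λ for v = t, and 0 otherwise.

The machine is a PRAM with concurrent reads and exclusive writes, on which real arithmetic and comparisons take one step. The *work* of an algorithm is its total number of operations. The notation Õ hides a fixed power of log n. We call an algorithm *efficient* if it is deterministic and takes Õ(1) time and Õ(n) work.

### 1.2. Results.

Itai and Shiloach [10] found a maximum flow in O(n log n) time when s and t share a face. Their method saturates one uppermost path after another, and they showed that it can be made to sort. For a general directed planar network they found a flow of prescribed value in O(n² log n) time, by repairing overloaded edges one after another. Hassin [9] recognized the first problem as a shortest path problem in the dual graph. The sequential bound was later brought down to O(n log n) for directed networks [2] and to O(n log log n) for undirected ones [11].

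In parallel, planarity matters more, since maximum flow in general networks is P-complete [8]. Johnson [13] solved the directed planar problem in O(log³ n) time with O(n⁴) processors. Nested dissection [3], [20] gives shortest paths, and hence a flow of prescribed value [19], in polylogarithmic time with Õ(n^{3/2}) work.

Klein and Subramanian [16] gave a randomized planar shortest path algorithm with polylogarithmic time and nearly linear work, for nonnegative integer lengths. Its cost depends on the size of the lengths, as does that of the scaling reductions from negative to nonnegative lengths [5]. For real lengths, the best bounds known to us are those of Karczmarz and Sankowski [14]: Õ(d) time and Õ(n + n^{3/2}/d³) work for a parameter d. Nearly linear work thus required about n^{1/6} time.

We show that neither polynomial factor is needed. There are efficient algorithms for the following problems.

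(1) Detecting a negative cycle, and otherwise finding shortest paths from a source, in a directed planar graph with real lengths (Theorem 3.1).

(2) Finding a maximum flow and a minimum cut in a directed planar network with real capacities (Theorem 4.1).

(3) Finding the least cost-to-time ratio of a cycle in a directed planar graph with positive times (Theorem 4.2). This improves even the sequential bound for real data, which was Õ(n^{9/8}) [14].

Section 2 computes all distances in an arbitrary graph with polylogarithmically many Bellman–Ford steps per source. In §3 such a step is carried out, between the boundary vertices of a planar piece, with work nearly linear in the number of those vertices. This gives (1). In §4 we deduce (2) and (3). The Appendix constructs the pieces.

The plan of merging boundary distances from the bottom up is due to Fakcharoenphol and Rao [4], and its parallel use to [14]. The passage from (1) to (2) and (3) is Megiddo's parametric search [18], which was applied to planar flows in [13].

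A recent preprint [23] gives a deterministic parallel algorithm for all-pairs shortest paths, with Õ(NM) work on a graph with N vertices and M edges and with time below N^{1/3}. Its announcement prompted §2. We know it only in summary, the methods may overlap, and we claim no priority for Theorem 2.1 on explicitly listed graphs. No result of [23] is used. A bound of Õ(NM) would not suffice here: our graphs have about √n vertices and n edges, so it would give n^{3/2} again.

### 1.3. Data structures.

The drawing is stored as the cyclic order of the edges at each vertex. It can be found efficiently if it is not given [21]. The following standard tasks take Õ(1) time and nearly linear work, deterministically: sorting, prefix sums, list ranking, connected components, spanning forests, and subtree sums and centroids of trees [12]. The same holds for a maximal independent set in a graph of bounded degree [7].

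Our shortest path algorithms only add, subtract and compare lengths. Lengths may therefore be vectors with a fixed number of components, ordered lexicographically. In particular, we may assume that every dart has a finite length: an absent dart gets length (1, 0) and a present one (0, ℓ(e)). This creates no negative cycle, and unreachable vertices are recognized by the first component.

In shortest path problems we may also assume that G has no loops and has degree at most 3. Replace each vertex by a path having one vertex for each incident edge end, in the cyclic order, and give the darts of this path length 0.

## 2. Finding all distances with few relaxations.

In this section K is any directed graph with N ≥ 2 vertices, numbered 1, …, N. Append a last component 1 to the length of every edge, and call the result w. The length of a walk then includes its number of edges, and a cycle is negative after this change if and only if it was negative before.

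If there is no negative cycle, let d(u, v) be the distance under w and let hop(u, v) be its last component. Every shortest (u, v)-path has exactly hop(u, v) < N edges.

Let p assign to each vertex a label, possibly ∞. To *relax p* is to find, for every vertex y, an edge x → y minimizing p(x) + w(x → y), if some such sum is finite. Labels may have one further component, to which edges add 0. Apart from its first step, the algorithm examines K only by relaxations.

### 2.1. The doubling algorithm.

Ordinary repeated squaring tries every intermediate vertex z for every pair (u, v). Here each v holds a single candidate z, called its *owner*, and good candidates spread down their own shortest path trees.

We use heavy paths [22]. In a rooted tree, join every inner vertex to a child whose subtree is largest. The resulting paths are the *heavy paths*. A path starting at the root of a tree with at most N vertices consists of at most L = ⌊log₂ N⌋ + 1 segments of heavy paths.

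**ALGORITHM D.**

1. Set h = 1 and D(u, u) = 0 for all u. For u ≠ v let D(u, v) be the least length of an edge u → v, or ∞ if there is none.

2. For every z in parallel, relax D(z, ·). If the edge x → y is returned for y ≠ z and D(z, y) = D(z, x) + w(x → y), make x the parent of y. The last component of D increases from parent to child, so this defines a forest. Let T_z be its tree rooted at z. Store the heavy paths of T_z in arrays.

3. For every u in parallel, do the following.

   Call z a *pivot* if D(u, z) is finite and has last component h. The *key* of a pivot z at a vertex y ∈ T_z is the pair (D(u, z) + D(z, y), z). Initially each pivot owns itself, and other vertices have no owner. When pivots are *offered* to y, those whose trees do not contain y are ignored. Among the rest and the present owner, the one with the least key at y becomes the owner.

   Repeat L times:

   (a) For i = 0, 1, …, L − 1: simultaneously, every owned vertex y offers its owner z to the vertex 2^i places below y on its heavy path in T_z, if that vertex exists.

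   (b) Label each owned vertex with the key of its owner there, and the others with ∞. Relax this labelling. If x → y is returned, offer the owner of x to y.

4. Simultaneously for all u ≠ v, if v has owner z in the computation for u, replace D(u, v) by min{D(u, v), D(u, z) + D(z, v)}. Double h. If h < N go to 2.

5. Relax every row D(u, ·). If some edge x → y has D(u, x) + w(x → y) < D(u, y), report a negative cycle. Otherwise return D.

### 2.2. A validity proof of Algorithm D.

By induction, every finite D(u, v) is the length of a (u, v)-walk. In the next two lemmas K has no negative cycle, so D ≥ d. Call D *h-exact* if D(u, v) = d(u, v) whenever hop(u, v) ≤ h. Step 1 makes D 1-exact.

**LEMMA 2.1.** *If D is h-exact and hop(z, y) ≤ h, then y ∈ T_z.*

*Proof.* Use induction on hop(z, y), the case y = z being trivial. Every edge x → y satisfies

D(z, x) + w(x → y) ≥ d(z, y) = D(z, y).

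Equality holds for the last edge of a shortest path, and hence for the edge returned by the relaxation. Its tail x is therefore the parent of y, and it satisfies D(z, x) = d(z, x) and hop(z, x) = hop(z, y) − 1. Thus x ∈ T_z. Q.E.D.

**LEMMA 2.2.** *If D is h-exact before Step 2, then Step 4 makes it 2h-exact.*

*Proof.* Let h < hop(u, v) ≤ 2h, and consider the computation for u. Call a pivot z *right* if v ∈ T_z and D(u, z) + D(z, v) = d(u, v). The vertex reached after h edges of a shortest (u, v)-path is right, by h-exactness and Lemma 2.1.

Let z be the right pivot with the least number, and let Q be the path from z to v in T_z. The length of Q is D(z, v). Hence D(u, z) + D(z, y) = d(u, y) for all y on Q.

We claim that for every y on Q, every pivot z′ and every (z′, y)-walk W,

(2.1)  (D(u, z′) + w(W), z′) ≥ (d(u, y), z).

Certainly D(u, z′) + w(W) ≥ d(u, y). Suppose equality holds. Continuing along Q shows that D(u, z′) + d(z′, v) = d(u, v). So hop(z′, v) = hop(u, v) − h ≤ h, and z′ is right. Hence z′ ≥ z, which proves (2.1).

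By (2.1), z has the least possible key at every vertex of Q. Once z is offered to such a vertex, it owns that vertex for the rest of Step 3.

Split Q into at most L segments of heavy paths. Suppose z owns the first vertex of a segment when a repetition begins. After stage i of (a), it owns the first 2^{i+1} vertices of the segment, or all of them if there are fewer. So it owns the whole segment after (a).

Let y be the first vertex of the next segment. In (b), the edge of Q entering y yields the value (d(u, y), z). By (2.1), no edge yields less. The returned edge therefore has a tail owned by z, and z is offered to y.

Initially z owns itself. After L repetitions it owns v, and Step 4 sets D(u, v) = d(u, v). Q.E.D.

### 2.3. The complexity of Algorithm D.

**THEOREM 2.1.** *Algorithm D reports a negative cycle if K has one, and otherwise returns all distances. It makes O(log² N) rounds of N simultaneous relaxations. Given the matrix of Step 1, everything else takes log^{O(1)} N time and N² log^{O(1)} N work.*

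*Proof.* If there is no negative cycle, Lemma 2.2 gives D = d at Step 5, and nothing is reported. Conversely, suppose nothing is reported. Let C be a cycle and u a vertex on it. Since D(u, u) is finite, D(u, ·) is finite all along C. Summing D(u, y) ≤ D(u, x) + w(x → y) over C shows that C is not negative.

Steps 2–4 are performed O(log N) times. Each time, every source makes O(log N) relaxations and O(log² N) batches of at most N offers. A batch is resolved by sorting. The N trees are processed by the standard methods of §1.3. None of these bounds depends on the absence of negative cycles. Q.E.D.

## 3. Finding shortest paths in a planar graph.

### 3.1. Preliminaries.

Here G has degree at most 3, has no loops, and has a length ℓ(e) on every dart. A *piece* is a set R of vertices which induces a connected subgraph G[R]. Let δR be the set of edges with exactly one end in R, and let ∂R be the set of their ends in R. Distances in G[R] are denoted by d_R.

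A *decomposition* of G is a rooted tree of pieces with these properties:

(i) the root is the whole vertex set;

(ii) every inner piece is partitioned by its two, three or four children;

(iii) the leaves are single vertices.

It is *good* if its height is O(log n) and Σ_R |δR|² = O(n log³ n). The Appendix shows how to construct a good decomposition efficiently. Until Theorem 3.1 we assume that one is given.

A *hole* of R is a face of G[R] which contains an edge of δR. The vertices outside R are partitioned by the siblings of R and of its ancestors. Each of these O(log n) pieces is connected, and so lies within one face of G[R]. Thus R has O(log n) holes.

The *list* of a hole is the sequence v₁, …, v_k of the ends in R of the edges of δR in that hole, in the order in which these edges are met along the face. A vertex may occur more than once. The pieces on one level are disjoint, so list ranking finds all lists efficiently.

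### 3.2. Relaxing across a piece.

In this subsection G[R] has no negative cycle, and v₁, …, v_k is the list of one hole. For u, u′ ∈ R put

g(j) = d_R(u, v_j) − d_R(u′, v_j).

The next lemma rests on the crossing argument of [10, Lemma 2.4]. It is familiar from the study of planar Voronoi diagrams [6].

**LEMMA 3.1.** *For every τ, each of the sets {j : g(j) < τ} and {j : g(j) ≤ τ} is a cyclic interval, possibly empty or full.*

*Proof.* Otherwise there are indices a, b, a′, b′ in cyclic order with

max{g(a), g(a′)} < min{g(b), g(b′)}.

Let A be the union of shortest paths in G[R] from u to v_a and v_{a′}. Let B be the union of shortest paths from u′ to v_b and v_{b′}.

Put a new vertex in the hole and join it to the four listed positions. Two of the new edges, together with a path in A, form a closed curve separating the other two. Since B is connected, A and B share a vertex x.

Put γ = d_R(u, x) − d_R(u′, x). If x lies on a shortest path from u to v_j, then

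g(j) ≥ [d_R(u, x) + d_R(x, v_j)] − [d_R(u′, x) + d_R(x, v_j)] = γ.

Likewise g(j) ≤ γ if x lies on a shortest path from u′ to v_j. Hence

min{g(b), g(b′)} ≤ γ ≤ max{g(a), g(a′)},

a contradiction. Q.E.D.

The sets of Lemma 3.1 are nested. Therefore g, read cyclically, consists of one nondecreasing arc and one nonincreasing arc. Finding these arcs needs some care, because g may be constant over long stretches.

**LEMMA 3.2.** *Given d_R on ∂R × ∂R, the hole can be prepared in Õ(1) time and Õ(k|∂R|) work so that the following holds. For any u, u′ ∈ ∂R, one processor can split 1, …, k in Õ(1) time into at most three intervals on which g is monotone.*

*Proof.* For each u ∈ ∂R form the string whose jth letter is d_R(u, v_{j+1}) − d_R(u, v_j). Then g(j + 1) = g(j) if and only if the strings of u and u′ agree in position j.

Give integer names to all substrings whose length is a power of 2, so that equal substrings, and only those, get equal names. This takes one sort for each length [15]. With the names we can find in O(log k) steps the least ν(j) > j with g(ν(j)) ≠ g(j), or see that there is none.

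If ν(1) does not exist, g is constant. Otherwise, exchanging u and u′ if necessary, assume g(ν(1)) > g(1). Then g rises to its maximum, falls, and possibly rises again without exceeding g(1).

The condition "ν(j) exists and g(ν(j)) > max{g(j), g(1)}" holds exactly for the indices before the first maximum. From that maximum on, the condition "ν(j) exists and g(ν(j)) < g(j)" holds exactly until the fall ends. Two binary searches find the two turning points. Q.E.D.

Let R̂ be the complete directed graph on ∂R, including loops, in which u → v has length d_R(u, v).

**LEMMA 3.3.** *After preparation in Õ(1) time and Õ(|δR|²) work, any labelling of R̂ can be relaxed in Õ(1) time and Õ(|δR|) work.*

*Proof.* Prepare every hole by Lemma 3.2. Each vertex of ∂R occurs in one of O(log n) lists, so it suffices to treat a single list.

For a set U of vertices with finite labels, let the *winner* at j be the u ∈ U which minimizes p(u) + w(u → v_j). Ties go to the least u. The additional components introduced in §2 do not depend on j. Consequently the set of j at which u beats u′ is one of the sets of Lemma 3.1, and is a cyclic interval.

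The sequence of winners therefore contains no subsequence u, u′, u, u′ with u ≠ u′. By the Davenport–Schinzel bound of order 2, it consists of at most 2|U| − 1 constant runs.

We compute these runs by the usual method for lower envelopes [1]. Split U into halves, solve both in parallel, and merge their breakpoints. On each of the O(|U|) resulting intervals just two vertices compete. Lemma 3.2 and three binary searches find where each of them wins. Finally, join adjacent runs with the same winner.

The recursion has O(log n) levels, each of Õ(1) time and Õ(|∂R|) total work. Each position j then finds its run by binary search. Q.E.D.

### 3.3. The planar shortest path algorithm.

For an inner piece R with children R_i, let K_R be the union of the graphs R̂_i and of the darts joining different children. Its vertex set is V_R = ∪ ∂R_i, which contains ∂R.

We allow an initial label a(v), possibly ∞, at every vertex, and compute

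φ(v) = min_u {a(u) + d_G(u, v)}.

A single source is the case of one finite label.

**ALGORITHM S.**

1. For every leaf R = {v}, set d_R(v, v) = 0 and α_R(v) = a(v).

2. Treat the inner pieces level by level from the bottom, the pieces of a level in parallel.

   (a) Prepare the children of R by Lemma 3.3.

   (b) Apply Algorithm D to K_R. A relaxation uses Lemma 3.3 in every child and examines the darts between children directly. If a negative cycle is reported, stop. Otherwise record the distances, without the component appended in §2, as d_R on V_R × V_R.

   (c) For x ∈ V_R set α_R(x) = min{α_{R_i}(y) + d_R(y, x) : R_i a child, y ∈ ∂R_i}.

3. Treat the inner pieces from the top. For x ∈ V_R set

   φ(x) = min{ α_R(x), min_{y ∈ ∂R} [φ(y) + d_R(y, x)] }.

### 3.4. The validity and complexity of Algorithm S.

**LEMMA 3.4.** *Given a good decomposition, Algorithm S efficiently detects a negative cycle or computes φ.*

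*Proof.* Suppose no child of R contains a negative cycle. Cut a walk in G[R] at its darts between children. If the walk has both ends in V_R, or is a cycle not contained in one child, the remaining parts run between boundary vertices of single children. So the walk is no shorter than a corresponding walk in K_R. Conversely, every walk in K_R expands into a walk of the same length in G[R]. By induction, Step 2(b) is correct.

By the same induction, α_R(x) = min_{u ∈ R} {a(u) + d_R(u, x)}. Indeed, a path from u to x ∈ V_R reaches the boundary of the child containing u before it leaves that child or ends.

In Step 3, an optimal path to x either stays in R, or enters R for the last time at some y ∈ ∂R. In the second case φ(y) was found at the parent of R. Every vertex belongs to V_R for the parent R of its leaf, so all values are computed.

Put N_R = Σ_i |δR_i|, so that |V_R| ≤ N_R. There are O(N_R) darts between children. By Lemma 3.3, a relaxation in K_R takes Õ(1) time and Õ(N_R) work. By Theorem 2.1, the piece R takes Õ(1) time and Õ(N_R²) work, including Steps 2(c) and 3. There are O(log n) levels, and Σ N_R² = O(Σ |δR|²) = Õ(n). Q.E.D.

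**THEOREM 3.1.** *There is an efficient algorithm which, given a directed planar graph with real lengths and a source, either reports that the graph has a negative cycle, or finds the distances and a shortest path tree from the source. It only adds, subtracts and compares lengths.*

*Proof.* Treat each connected component separately. Apply §1.3, Theorem A.1 and Lemma 3.4.

For the tree, first append a component 1 to the length of each original edge, so that no cycle has length zero. Then let every reachable vertex other than the source choose an entering edge x → y with φ(x) + ℓ(x → y) = φ(y). Q.E.D.

## 4. Finding a maximum flow in a general planar network.

### 4.1. Preliminaries.

As in Algorithm G of [10], we begin by sending λ units along one (s, t)-path, regardless of the capacities. All overloaded edges are then repaired together, by the dual construction of [9] and [19].

Take the (s, t)-path of a spanning tree. Let π be 1 on its darts, −1 on their reversals, and 0 elsewhere. For each dart e, the dual graph G* has a dart from the face left(e) to the face right(e). Give it the length c(e) − λπ(e).

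**LEMMA 4.1.** *A flow of value λ exists if and only if G* has no negative cycle. In that case, if φ is the distance from any one face, then*

(4.1)  f(e) = λπ(e) + φ(right(e)) − φ(left(e))

*is such a flow.*

*Proof.* An antisymmetric function f satisfies condition (b) of §1.1 if and only if f − λπ is a circulation. The circulations of a connected plane graph are exactly the differences of functions on its faces. So condition (b) holds if and only if f has the form (4.1) for some φ.

The condition f(e) ≤ c(e) then reads

φ(right(e)) ≤ φ(left(e)) + c(e) − λπ(e).

These inequalities are solvable if and only if there is no negative cycle, and distances then solve them. Q.E.D.

It remains to find the largest feasible λ. More generally, let a directed planar graph have lengths a(e) − λb(e). Assume that no cycle has a(C) < 0 and that some cycle has b(C) > 0. Put

λ* = min{ a(C)/b(C) : C a cycle, b(C) > 0 }.

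For λ ≥ 0 there is no negative cycle if and only if λ ≤ λ*.

Two applications of Theorem 3.1 *locate* a given λ ≥ 0, that is, decide whether λ < λ*, λ = λ* or λ > λ*. The first uses the lengths a − λb and decides whether λ ≤ λ*. The second uses the vector lengths (a − λb, −b), which have no negative cycle if and only if λ < λ*. A negative λ is less than λ*.

### 4.2. The parametric algorithm.

**ALGORITHM F.**

1. Start the negative cycle test of Theorem 3.1 on the lengths a − λ*b. Represent every quantity depending on the lengths as a linear function of the unknown λ*.

2. In each parallel step, perform additions and subtractions on the coefficients. A comparison of two functions with equal slopes is decided directly. For each other comparison, compute the *critical value* at which the two functions agree.

3. Sort the critical values of the step, and find the position of λ* among them by binary search, locating each value probed. If one of them equals λ*, return it.

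4. Otherwise all comparisons of the step are now decided. Complete the step, and go to 2 for the next one.

### 4.3. The validity and complexity of Algorithm F.

**LEMMA 4.2.** *Algorithm F is efficient and returns λ\*.*

*Proof.* The simulation is faithful, because the simulated algorithm only adds, subtracts and compares lengths.

Suppose it ran to the end without returning a value. Then none of the finitely many critical values equals λ*. Every comparison therefore has the same outcome for all λ in some neighborhood of λ*. At λ* the test finds no negative cycle, so it would find none for some λ > λ*. This contradicts its correctness.

There are Õ(1) simulated steps, containing Õ(n) comparisons altogether. Each step locates O(log n) values, and each of these takes Õ(1) time and Õ(n) work. Q.E.D.

**THEOREM 4.1.** *A maximum flow and a minimum (s, t)-cut in a directed planar network with nonnegative real capacities can be found deterministically in log^{O(1)} n time and n log^{O(1)} n work.*

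*Proof.* Apply Algorithm F to G* with a = c and b = π. No cycle has negative capacity. Flow values are bounded, so by Lemma 4.1 some cycle has π(C) > 0. By the same lemma, λ* is the maximum flow value.

One more application of Theorem 3.1 gives φ, and (4.1) gives a maximum flow f. The vertices reachable from s by darts with f(e) < c(e) form the source side of a minimum cut. They are also found by Theorem 3.1. Q.E.D.

The argument allows many sources and terminals, provided their shares are prescribed. Let q be a nonzero function on the vertices with sum 0, and let π route q along a spanning tree. Then we obtain efficiently the largest λ for which some flow has net outflow λq(v) at every v, together with that flow.

**THEOREM 4.2.** *Let a directed planar graph which contains a cycle have real costs a(e) and positive real times b(e). The least value of a(C)/b(C) over its cycles can be found deterministically in log^{O(1)} n time and n log^{O(1)} n work, and hence in n log^{O(1)} n sequential time.*

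*Proof.* Let λ₀ be the least value of a(e)/b(e) over the edges. The costs a − λ₀b are nonnegative. Apply Lemma 4.2 to them and add λ₀. Q.E.D.

## 5. Conclusions.

The planar flow algorithms of [10] treat one path or one edge at a time. We have shown that this order can be dispensed with. A maximum flow in any directed planar network can be found in polylogarithmic time, with work within a polylogarithmic factor of the size of the network, whatever the magnitudes of the capacities.

The powers of log n in our bounds are large, and we have not tried to reduce them. In particular, Theorem 4.1 does not improve the sequential bounds for maximum flow.

Two questions remain. The first is whether the work can be made equal to the best sequential time. The second concerns many sources and terminals whose shares are not prescribed. Our search has only one parameter, and it does not solve that problem.

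## Appendix. Constructing a good decomposition.

All graphs here are connected and plane, have degree at most 3, and have no loops. Separators are found by breadth-first search, which is itself a shortest path problem. To avoid circularity, the searches will use a decomposition borrowed from a smaller graph.

The first lemma is the construction of Lipton and Tarjan [17]. We include it to show that it is parallel.

**LEMMA A.1.** *Given a breadth-first tree of a graph with N vertices, we can find, in Õ(1) time and Õ(N) work, O(√N) vertices whose removal leaves components of at most N/2 vertices.*

*Proof.* Take a median level of the tree. Among the ⌈√N⌉ levels ending with it, some level has at most √N vertices; levels that do not exist count as empty. The same holds among the ⌈√N⌉ levels beginning with it. Remove these two levels. At most N/2 vertices lie before the first, and at most N/2 lie after the second.

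Give weight 1 to each vertex strictly between the two levels. Triangulate by adding a vertex inside each face, and attach the new vertices to the tree as leaves. The duals of the non-tree edges form a spanning tree of the triangles. Assign the weight of each vertex to an incident triangle, and take a centroid triangle of this dual tree.

Consider the tree paths from the root to the three corners of that triangle. Each non-tree side of the triangle closes a cycle with two of these paths. This cycle separates one branch of the dual tree, of weight at most N/2, from the rest. Every vertex off the three paths has all its triangles in one such branch. Hence every connected set avoiding the paths has weight at most N/2.

It suffices to remove, in addition, the O(√N) vertices of the three paths which lie between the two levels. Q.E.D.

**LEMMA A.2.** *A piece R with at least two vertices can be partitioned into at most four pieces, each of at most |R|/2 vertices, with O(√|R|) edges between them. This takes O(log n) successive breadth-first searches in pieces contained in R, and Õ(1) time and Õ(|R|) work besides.*

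*Proof.* We maintain a piece C ⊆ R, the *core*, and a partition of R − C into pieces called *branches*. Each branch has at most |R|/2 vertices and is attached to the core by a designated edge. Every edge of G[R] which leaves a branch is marked. Initially C = R.

While |C| > 1, apply Lemma A.1 to G[C], and mark all edges at the vertices found. The unmarked edges divide C into components of at most |C|/2 vertices. Weigh each component by its own size plus the sizes of the branches attached to it.

Shrink the components, take a spanning tree of the shrunken G[C], and choose a centroid. The centroid becomes the core and keeps its branches. Each subtree hanging from it, together with the branches attached to that subtree, becomes one new branch. It is attached by its tree edge. The stated properties are preserved.

After O(log n) rounds the core is one vertex, so there are at most three branches. The core and the branches form the required partition. The core is at least halved in each round, so the number of marked edges is Σ O(√|C|) = O(√|R|). Q.E.D.

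**LEMMA A.3.** *Repeated use of Lemma A.2, starting with the whole vertex set, yields a good decomposition.*

*Proof.* The height is H = O(log n). Let X_A be the set of edges between the children of a piece A. Then |X_A|² = O(|A|), and Σ_A |A| = O(n log n).

Every edge of δR belongs to X_A for one of the at most H proper ancestors A of R. By the Cauchy–Schwarz inequality,

|δR|² ≤ H Σ_A |X_A ∩ δR|².

An edge leaves at most two pieces of any one level. The sum of |δR|² over a level is therefore at most H Σ_A (2|X_A|)² = O(n log² n). Summing over the levels gives O(n log³ n). Q.E.D.

**LEMMA A.4.** *From a graph G with n ≥ 1 edges we can efficiently construct a graph G′ with at most (1 − β)n edges, where β > 0 is a constant, with the following property. A decomposition of G′ of height H with Σ|δR|² = B yields efficiently a decomposition of G of height at most H + 1 with Σ|δR|² ≤ 4B + O(n).*

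*Proof.* Let n₂ be the number of vertices of degree at most 2. Then G has at most 2n/3 + n₂ vertices. By Euler's formula it has at least n/3 − n₂ + 2 faces. At most 2n/7 faces have length 7 or more. So the vertices of degree at most 2 and the faces of length at most 6 together number at least n/21 + 2.

For each such vertex, choose an incident edge. Unless G is a tree, choose also a cycle on the boundary of each such face. Call these edges and cycles *sites*. There are Ω(n) sites, each has at most six vertices, and each vertex lies in O(1) of them. A maximal independent set computation gives Ω(n) vertex-disjoint sites.

Contract the selected edges, discarding any loops, and delete one edge from each selected cycle. The resulting graph G′ is connected and plane, has degree at most 3, and has Ω(n) fewer edges.

The preimage R of a piece R′ of G′ is a piece of G. If a deleted cycle edge leaves R, then another edge of the same cycle leaves R′. The cycles are disjoint, so |δR| ≤ 2|δR′|. Replace each piece of the given decomposition by its preimage, and split the leaves that now have two vertices. Q.E.D.

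**THEOREM A.1.** *A good decomposition can be constructed efficiently.*

*Proof.* By Lemma A.4, form graphs G₀ = G, G₁, …, G_r, where G_r is a single vertex. Then r = O(log n), and the total size is O(n). For i = r, r − 1, …, 0 we construct a decomposition of G_i of the kind described in Lemma A.3. For G_r this is trivial.

Suppose we have one for G_{i+1}. Lemma A.4 turns it into a temporary good decomposition of G_i, with larger constants. By Lemma 3.4, Algorithm S then runs efficiently on G_i.

One run performs breadth-first searches in any family of disjoint pieces of G_i. Give length 1 to the darts inside these pieces, declare the other darts absent, and give label 0 to one vertex of each piece. Treating all pieces of a level together, O(log² n) runs carry out the construction of Lemma A.3 for G_i.

The temporary decomposition is then discarded. The bounds of Lemma A.3 do not depend on it, so the constants do not grow from one graph to the next. The total time is Õ(1) and the total work is Õ(n). Q.E.D.

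## REFERENCES

[1] M. J. Atallah, *Some dynamic computational geometry problems*, Comput. Math. Appl., 11 (1985).

[2] G. Borradaile and P. Klein, *An O(n log n) algorithm for maximum st-flow in a directed planar graph*, J. ACM, 56 (2009).

[3] E. Cohen, *Efficient parallel shortest-paths in digraphs with a separator decomposition*, J. Algorithms, 21 (1996).

[4] J. Fakcharoenphol and S. Rao, *Planar graphs, negative weight edges, shortest paths, and near linear time*, J. Comput. System Sci., 72 (2006).

[5] N. Fischer, B. Haeupler, R. Latypov, A. Roeyskoe and A. L. Sulser, *A simple parallel algorithm with near-linear work for negative-weight single-source shortest path*, Proc. SOSA, 2025.

[6] P. Gawrychowski, H. Kaplan, S. Mozes, M. Sharir and O. Weimann, *Voronoi diagrams on planar graphs, and computing the diameter in deterministic Õ(n^{5/3}) time*, SIAM J. Comput., 50 (2021).

[7] A. V. Goldberg, S. A. Plotkin and G. E. Shannon, *Parallel symmetry-breaking in sparse graphs*, SIAM J. Discrete Math., 1 (1988).

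[8] L. M. Goldschlager, R. A. Shaw and J. Staples, *The maximum flow problem is log space complete for P*, Theoret. Comput. Sci., 21 (1982).

[9] R. Hassin, *Maximum flow in (s, t) planar networks*, Inform. Process. Lett., 13 (1981).

[10] A. Itai and Y. Shiloach, *Maximum flow in planar networks*, SIAM J. Comput., 8 (1979).

[11] G. F. Italiano, Y. Nussbaum, P. Sankowski and C. Wulff-Nilsen, *Improved algorithms for min cut and max flow in undirected planar graphs*, Proc. STOC, 2011.

[12] J. JáJá, *An Introduction to Parallel Algorithms*, Addison-Wesley, 1992.

[13] D. B. Johnson, *Parallel algorithms for minimum cuts and maximum flows in planar networks*, J. ACM, 34 (1987).

[14] A. Karczmarz and P. Sankowski, *A deterministic parallel APSP algorithm and its applications*, Proc. SODA, 2021.

[15] R. M. Karp, R. E. Miller and A. L. Rosenberg, *Rapid identification of repeated patterns in strings, trees and arrays*, Proc. STOC, 1972.

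[16] P. N. Klein and S. Subramanian, *A linear-processor polylog-time algorithm for shortest paths in planar graphs*, Proc. FOCS, 1993.

[17] R. J. Lipton and R. E. Tarjan, *A separator theorem for planar graphs*, SIAM J. Appl. Math., 36 (1979).

[18] N. Megiddo, *Applying parallel computation algorithms in the design of serial algorithms*, J. ACM, 30 (1983).

[19] G. L. Miller and J. Naor, *Flow in planar graphs with multiple sources and sinks*, SIAM J. Comput., 24 (1995).

[20] V. Pan and J. Reif, *Fast and efficient solution of path algebra problems*, J. Comput. System Sci., 38 (1989).

[21] V. Ramachandran and J. Reif, *Planarity testing in parallel*, J. Comput. System Sci., 49 (1994).

[22] D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., 26 (1983).

[23] *Parallel exact all-pairs shortest paths*, preprint, arXiv:2612.47483.
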